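# The limit points of operator splitting schemes: the Fejér bound is the exact threshold of predictability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point analysis of ADMM, PDHG and related schemes confines their limit to a ball. Its centre is the solution nearest to the starting point, and its radius $R$ is the distance from the starting point to the solution set. We prove that no efficient method can shrink this ball by a constant factor, even for linear programs, unless P = PSPACE. The limit can be located within $R$ in polynomial time, whereas locating it within $(1-\varepsilon)R$ is PSPACE-hard for every fixed $\varepsilon\in(0,1)$. One proof covers the standard ADMM and the fourteen Lagrangian and primal-dual schemes unified by Xue. In contrast, the limit of proximal minimization of a polyhedral convex function can be located within $\varepsilon R$ in time polynomial in the input size and $1/\varepsilon$.

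## 1 Introduction

We consider operator splitting schemes for

$$\min_x\ f(x)+g(Ax),\tag{1}$$

with a matrix $A$ and proper, lower semi-continuous, convex functions $f$ and $g$. Examples are Douglas–Rachford splitting (DRS) [17], the alternating direction method of multipliers (ADMM) [11] and the primal-dual hybrid gradient method (PDHG) [7].

Building on the contraction framework of [12], Xue [24, 25] writes many such schemes as a generalized proximal point algorithm (PPA). In [25] he asks what they minimize, and which of their variables are redundant. He answers the first question with a generalized Bregman distance to a saddle point. This distance vanishes at every saddle point, so it does not tell which one is selected.

The framework does give one estimate of the limit $c^\infty$. Let $c^\dagger$ be the saddle point nearest to the starting point $c^0$ in the metric $\mathcal S$ of the scheme. Fejér monotonicity gives

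$$\|c^\infty-c^\dagger\|_{\mathcal S}\le R:=\|c^0-c^\dagger\|_{\mathcal S}.\tag{2}$$

In linear situations, such as DRS for two subspaces, one even has $c^\infty=c^\dagger$ [1]. This leads to two questions.

1. *Is there a tractable principle, variational or otherwise, that locates the limit better than (2)?*
2. *Can the limit be reproduced, at least roughly, by proximal minimization of a convex function built from the data?*

The paper makes the following contributions.

- We determine the exact threshold in the first question (Theorem 1). For linear programs, accuracy $R$ is attainable in polynomial time, and every fixed fraction of $R$ is PSPACE-hard.
- We give a fully polynomial approximation scheme for the limit of proximal minimization of polyhedral functions (Theorem 2). For this class of functions the second question therefore has a negative answer, unless P = PSPACE (Corollary 1).
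- We reverse the degeneracy reduction of [3, 25]. Nearly redundant variables let each scheme simulate a prescribed reduced flow (Sect. 3). A hierarchy of such variables then evaluates an interactive proof (Sect. 4).

The closest earlier result is due to Fearnley and Savani [9]: computing the solution selected by Dantzig's simplex rule is PSPACE-complete. Online gradient descent can also encode polynomial-space computations [8]. Splitting schemes, unlike these methods, are nonexpansive and cannot amplify a small signal. To reach the constant in (2), the answer to the hard problem has to direct almost the whole norm of the state.

Regarding the second question, the DRS operator is in general not a proximal mapping [2]. The examples in [2] are linear, so their limits are still projections.

## 2 Preliminaries

### 2.1 Notations and definitions

All input data are rational and written in binary. The symbol $\Lambda$ denotes a bound of the form $2^{\mathrm{poly}(\text{input size})}$ that can be computed in advance. It may change from line to line. We write $\|c\|_{\mathcal S}^2=\langle c,\mathcal Sc\rangle$.

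For a convex function $\varphi$, the relation $v\in\partial_\eta\varphi(x)$ means that $\varphi$ has an affine minorant with slope $v$ whose value at $x$ is at least $\varphi(x)-\eta$. We call $\eta$ the *error*. Errors add over sums of functions.

For a monotone operator $\mathcal A$, the enlargement $\mathcal A^\eta$ [5] is defined by

$$v\in\mathcal A^\eta w\iff\langle v'-v,w'-w\rangle\ge-\eta\quad\text{whenever }v'\in\mathcal Aw'.$$

If $\mathcal A$ is the sum of $\partial\varphi$ and a monotone affine map, then replacing $\partial\varphi$ by $\partial_\eta\varphi$ produces elements of $\mathcal A^\eta$.

We specialize (1) to the linear program

$$f=\langle q,\cdot\rangle,\qquad g=\iota_{b+\mathcal C},\tag{3}$$

where $\mathcal C$ is a product of copies of $\{0\}$, $(-\infty,0]$ and $\mathbb R$. Its polar cone is $\mathcal C^\circ$. The primal-dual and Lagrangian operators are

$$\begin{aligned}\mathcal A(x,p)&=(q+A^\top p,\ \partial g^*(p)-Ax),\\ \mathcal A(x,a,p)&=(q+A^\top p,\ \partial g(a)-p,\ a-Ax).\end{aligned}\tag{4}$$

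The set $\operatorname{zer}\mathcal A$ is the polyhedron

$$q+A^\top p=0,\quad Ax-b\in\mathcal C,\quad p\in\mathcal C^\circ,\quad\langle q,x\rangle+\langle b,p\rangle=0,\tag{5}$$

with the additional equation $a=Ax$ in the Lagrangian case.

### 2.2 The schemes and the prediction problem

The generalized PPA is

$$0\in\mathcal A\tilde c^k+\mathcal Q(\tilde c^k-c^k),\qquad c^{k+1}=c^k+\mathcal M(\tilde c^k-c^k).\tag{6}$$

Put $\mathcal S=\mathcal Q\mathcal M^{-1}$ and $\mathcal G=\mathcal Q+\mathcal Q^\top-\mathcal M^\top\mathcal Q$. The *convergence condition* requires both matrices to be symmetric and positive definite.

Under this condition the map $c^k\mapsto c^{k+1}$ is $\mathcal S$-nonexpansive. Indeed, let two inputs differ by $e$, and let their steps $\tilde c-c$ differ by $d$. Monotonicity gives $\langle\mathcal Qd,e+d\rangle\le0$, so that

$$\|e+\mathcal Md\|_{\mathcal S}^2\le\|e\|_{\mathcal S}^2-\|d\|_{\mathcal G}^2.\tag{7}$$

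In particular, the distance to each zero of $\mathcal A$ is nonincreasing. If a zero exists, then $c^k$ converges to a zero $c^\infty$ [25, Theorem 1].

**Definition 1.** A *regular scheme* consists of one of the operators (4) and a rule $A\mapsto(\mathcal Q(A),\mathcal M(A))$ with the following properties.

(a) The rule is computable in polynomial time, and $\mathcal S$ is symmetric whenever $\mathcal M$ is invertible.

(b) At $A=0$, the blocks coupling $x$ to the other variables vanish. The remaining blocks are fixed multiples of the identity, and the convergence condition holds.

(c) For $\|A\|\le1$, we have $\|\mathcal Q(A)-\mathcal Q(0)\|+\|\mathcal M(A)-\mathcal M(0)\|\le C\|A\|$, with $C$ independent of the dimensions.

**Remark 1.** The matrices of LAG-I to LAG-VII and PDS-I to PDS-VII in [25, Tables 2 and 5] are polynomials in $A$ and $A^\top$. These schemes are regular whenever their proximal metrics are positive rational multiples of the identity that satisfy the convergence condition at $A=0$. PDHG is PDS-I.

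The standard ADMM with penalty $\gamma$ is covered by appending the free rows $x\in\mathbb R^N$ to (3). By [25, Sect. 3.2.3], the pair $c^k=(x^k,p^{k-1})$ then follows (6) with

$$\mathcal M=I,\qquad\mathcal Q=\begin{bmatrix}\gamma(I+A^\top A)&A^\top\\A&\gamma^{-1}I\end{bmatrix}.$$

The associated DRS variable $(\gamma x^k,\ p^{k-1}+\gamma Ax^k)$ has Euclidean norm $\sqrt\gamma\,\|c^k\|_{\mathcal S}$.

**Definition 2.** Fix a regular scheme and $\rho>0$. An instance of $\mathrm{LIMIT}(\rho)$ consists of a starting point $c^0$ and a solvable program (3) for which the convergence condition holds. The task is to find $\hat c$ with

$$\|\hat c-c^\infty\|_{\mathcal S}\le\rho R,\qquad R=\operatorname{dist}_{\mathcal S}(c^0,\operatorname{zer}\mathcal A).$$

**Theorem 1 (Threshold of predictability).** *For every regular scheme, the following hold.*

(i) *If $\rho\ge1$, then $\mathrm{LIMIT}(\rho)$ is solvable in polynomial time.*

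(ii) *If $0<\rho<1$, then $\mathrm{LIMIT}(\rho)$ is solvable in polynomial space, and it is PSPACE-hard under deterministic polynomial-time Turing reductions.*

The proof is completed in Sect. 5.

### 2.3 An extension of the Fejér inequality

We need the inequality behind [25, Lemmas 1 and 3] for a moving reference point.

**Lemma 1.** *Assume the convergence condition, and put $\kappa=\|\mathcal M-I\|^2\|\mathcal G^{-1}\|+\|\mathcal S^{-1}\|$. If $v^k\in\mathcal A^{\eta_k}w^k$ with $\eta_k\ge0$, then*

$$\|c^K-w^K\|_{\mathcal S}\le\|c^0-w^0\|_{\mathcal S}+\sum_{k<K}\|w^{k+1}-w^k+\mathcal S^{-1}v^k\|_{\mathcal S}+\Big(\sum_{k<K}\big(2\eta_k+\kappa\|v^k\|^2\big)\Big)^{1/2}.$$

*Proof.* Let $d=\tilde c^k-c^k$ and $e=c^k-w^k$. Since $-\mathcal Qd\in\mathcal A\tilde c^k$, we have $\langle\mathcal Qd+v^k,e+d\rangle\le\eta_k$. Therefore

$$\begin{aligned}\|c^{k+1}-w^k+\mathcal S^{-1}v^k\|_{\mathcal S}^2&\le\|e\|_{\mathcal S}^2+2\eta_k-\|d\|_{\mathcal G}^2+2\langle(\mathcal M-I)d,v^k\rangle+\|v^k\|_{\mathcal S^{-1}}^2\\&\le\|e\|_{\mathcal S}^2+2\eta_k+\kappa\|v^k\|^2.\end{aligned}$$

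Conclude by induction, using the triangle inequality and $((s+\sqrt t)^2+t')^{1/2}\le s+\sqrt{t+t'}$ for $s,t,t'\ge0$. ∎

## 3 Simulation of a reduced flow by degenerate variables

### 3.1 The reduced flow

A *reduced system* consists of a matrix $E$ and an everywhere finite convex function given in the form

$$\varphi(x)=\min_\xi\{\langle q_0,\xi\rangle:F_1x+F_2\xi\le b_0\}.\tag{8}$$

For $z=(x,y)$, let $\mathcal Bz=(\partial\varphi(x)+E^\top y,\,-Ex)$. This operator is maximally monotone. Hence

$$Z'\in-\mathcal BZ,\qquad Z(0)=z^0$$

has a unique Lipschitz solution [4, Theorem 3.1].

**Lemma 2.** *Let $z(\cdot)$ be Lipschitz. Suppose that $v(t)\in\mathcal B^{\eta(t)}z(t)$ almost everywhere, with $v$ and $\eta\ge0$ integrable. Then*

$$\|Z(T)-z(T)\|\le\|z^0-z(0)\|+\int_0^T\|z'+v\|\,dt+\Big(2\int_0^T\eta\,dt\Big)^{1/2}.$$

*Proof.* Almost everywhere, $\frac12\frac d{dt}\|Z-z\|^2\le\eta+\|z'+v\|\,\|Z-z\|$. Integrate and apply the Gronwall inequality [4, Lemma A.5]. ∎

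### 3.2 A unified simulation result

The next result realizes $\xi$ and its multiplier as variables of almost zero weight in the metric.

**Proposition 1.** *Fix a regular scheme. Given a reduced system, a point $z^0$ and an integer $H\ge1$, one can compute in polynomial time a matrix $J$ and a program (3) satisfying the convergence condition, such that the following hold with $c^0=Jz^0$.*

(i) *For all $z$, $\big|\|Jz\|_{\mathcal S}-\|z\|\big|\le\|z\|/H$.*

(ii) *If $z^\star\in\operatorname{zer}\mathcal B$ and $\|z^\star\|\le H$, then $\operatorname{dist}_{\mathcal S}(Jz^\star,\operatorname{zer}\mathcal A)\le1/H$.*

(iii) *For every $T\in[0,H]$, some iterate satisfies $\|c^k-JZ(T)\|_{\mathcal S}\le1/H$.*

*Proof.* We choose three negative powers of two, $\Delta$, $\lambda$ and $h$, in this order. The bounds $\Lambda$ do not depend on them. The bounds $\Lambda'$ may in addition depend polynomially on $1/\Delta$ and $1/\lambda$.

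*Step 1: an Euler polygon.* By duality,

$$\varphi(x)=\max\{\langle\pi,F_1x-b_0\rangle:\pi\ge0,\ F_2^\top\pi=-q_0\}.$$

The maximum is attained at a vertex. By Cramer's rule, all vertices have norm at most $\Lambda$, and (8) has a minimizer of norm at most $\Lambda(1+\|x\|)$. Starting from $z_0=z^0$, choose such solutions $\pi_j,\xi_j$ at $x_j$ and set

$$z_{j+1}=z_j-\Delta\,(F_1^\top\pi_j+E^\top y_j,\ -Ex_j).$$

Skew symmetry gives $\|z_{j+1}\|\le(1+\Delta^2\|E\|^2)^{1/2}\|z_j\|+\Lambda\Delta$. If $\Delta H\|E\|^2\le1$, then $z_j$, $\xi_j$ and $\pi_j$ are bounded by $\Lambda$ for $j\Delta\le H$.

On $[j\Delta,(j+1)\Delta)$, interpolate $z$ and $\xi$ linearly and put $\pi(t)=\pi_j$. Define

$$V=(V_x,V_y)=(F_1^\top\pi+E^\top y,\,-Ex),\qquad\eta=\langle\pi,b_0-F_1x-F_2\xi\rangle.$$

The pair $(x,\xi)$ remains feasible, so $\eta\ge0$ and $V\in\mathcal B^\eta z$. On each interval, $\eta$ is affine. It starts at zero and tends to

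$$\varphi(x_{j+1})-\varphi(x_j)-\langle F_1^\top\pi_j,x_{j+1}-x_j\rangle\le\Lambda\Delta.$$

Also $\|z'+V\|\le\Lambda\Delta$. Lemma 2 yields $\|z(t)-Z(t)\|\le\Lambda\sqrt\Delta$ on $[0,H]$.

*Step 2: the linear program.* Denote the scalar entries of $\mathcal S(0)$ by $s_{xx}$, $s_{pp}$ and, in the Lagrangian case, $s_{ap}$. Take rational $\alpha,\beta>0$ with $|\alpha^2s_{xx}-1|\le h$ and $|\beta^2s_{pp}-1|\le h$. Set

$$A=\frac h{\alpha\beta}\begin{bmatrix}E&0\\F_1/\lambda&F_2/\lambda^2\end{bmatrix},\qquad b=\frac h\beta\begin{bmatrix}0\\b_0/\lambda\end{bmatrix},\qquad q=\frac h\alpha\begin{bmatrix}0\\q_0/\lambda\end{bmatrix}.$$

The first block of rows consists of equations and the second of inequalities. Let $Jz$ have primal part $(\alpha x,0)$ and multiplier part $(\beta y,0)$, with $a=0$ in the Lagrangian case.

Since $\|A\|\le\Lambda'h$, regularity gives $\|\mathcal S-\mathcal S(0)\|\le\Lambda'h$, and likewise for $\mathcal G$. For small $h$, this proves the convergence condition and (i). It also bounds $\kappa$ by a constant.

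*Step 3: the reference points.* Along the polygon put

$$\hat x=\alpha(x,\lambda\xi),\qquad\hat p=\beta(y,\lambda\pi),\qquad\hat a=\frac h\beta\Big(0,\frac{F_1x+F_2\xi}\lambda\Big).$$

Direct substitution gives

$$q+A^\top\hat p=\frac h\alpha(V_x,0),\qquad u:=\hat a-A\hat x=\frac h\beta(V_y,0),\qquad\langle\hat p,b-\hat a\rangle=h\eta.$$

Moreover, $\hat a-b\in\mathcal C$ and $\hat p\in\mathcal C^\circ$. Hence $\hat p\in\partial_{h\eta}g(\hat a)$ and $\hat a\in\partial_{h\eta}g^*(\hat p)$.

In the primal-dual case take $w=(\hat x,\hat p)$ and $v=(q+A^\top\hat p,u)$. In the Lagrangian case put $\vartheta=s_{ap}/s_{pp}$ and take

$$w=(\hat x,\hat a,\hat p-\vartheta u),\qquad v=\big(q+A^\top(\hat p-\vartheta u),\ \vartheta u,\ u\big).$$

Note that $\mathcal S(0)(0,0,u/s_{pp})=(0,\vartheta u,u)$. In both cases we obtain

$$v\in\mathcal A^{h\eta}w,\qquad\|v\|\le\Lambda'h,\qquad\|\mathcal S^{-1}v-hJV\|\le\Lambda'h^2.$$

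The supremum and the total variation of $w-Jz$ on $[0,H]$ are at most $\Lambda\lambda/\Delta+\Lambda'h$.

Apply Lemma 1 at the times $kh$, where $h$ divides $\Delta$. Together with Step 1, it gives

$$\|c^{\lfloor T/h\rfloor}-JZ(T)\|_{\mathcal S}\le\Lambda\big(\sqrt\Delta+\lambda/\Delta\big)+\Lambda'\sqrt h.$$

Parameters of polynomial bit length make the right-hand side at most $1/H$. This proves (iii).

For (ii), we have $Ex^\star=0$ and $-E^\top y^\star=F_1^\top\pi$, where $\pi$ is a convex combination of optimal vertices at $x^\star$. Step 3 then applies with $V=0$ and $\eta=0$. It produces a zero of $\mathcal A$ within $\Lambda\lambda+\Lambda'h$ of $Jz^\star$. ∎

## 4 A reduced flow that evaluates quantified formulas

Throughout this section $\delta$ is fixed, and $1/\delta\ge100$ is an integer. Deciding a quantified Boolean formula (QBF) is PSPACE-complete.

**Proposition 2.** *Given QBFs $\Phi_1,\dots,\Phi_L$, one can compute in polynomial time a reduced system, a unit vector $z^0$, distinct coordinate vectors $e_1,\dots,e_L$ and a number $T_0$, such that the following hold.*

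(i) *The points $0,e_1,\dots,e_L$ are zeros of $\mathcal B$.*

(ii) *If $\Phi_i$ is the only true formula, then $\|Z(T)-e_i\|\le6\sqrt\delta$ for some $T\le T_0$.*

In the construction, an oscillator runs through the encodings of all transcripts of an interactive proof. Each accepted transcript for $\Phi_i$ turns the state slightly towards $e_i$. Light auxiliary variables, which we call *correctors*, can adapt to the past of a transcript but are too slow to adapt to its next challenge. They cancel the turning exactly when the formula is false.

### 4.1 Some existing results on interactive proofs

We use Shen's version [23] of Shamir's protocol [22]. It associates with a QBF $\Phi$ two polynomially bounded integers $m$ and $D$. Let $\mathbb F$ be a field of characteristic two and polynomial size, with $|\mathbb F|>D$.

For challenges $\gamma_1,\dots,\gamma_m\in\mathbb F$, the protocol defines univariate polynomials $P_1^\star,\dots,P_m^\star$ of degree at most $D$. The polynomial $P_j^\star$ depends only on $\Phi$ and $\gamma_1,\dots,\gamma_{j-1}$, and is computable in polynomial space. There are polynomial-time functions $U_0,\dots,U_m$ such that $U_0(P_1^\star)\in\{0,1\}$ is the truth value of $\Phi$, and

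$$P_j^\star(\gamma_j)=U_j(P_{j+1}^\star;\gamma_1,\dots,\gamma_j)\quad(j<m),\qquad P_m^\star(\gamma_m)=U_m(\gamma_1,\dots,\gamma_m).\tag{9}$$

A *transcript* is a sequence $(P_1,\gamma_1,\dots,P_m,\gamma_m)$ with $\deg P_j\le D$. It is *accepted* if $U_0(P_1)=1$ and the $P_j$ satisfy (9). It is *honest* if $P_j=P_j^\star$ for all $j$. A challenge $\gamma_j$ is *lucky* if $P_j\ne P_j^\star$ but $P_j(\gamma_j)=P_j^\star(\gamma_j)$. We use three facts.

- If $\Phi$ is true, every honest transcript is accepted.
- The part of the transcript preceding $\gamma_j$ determines the lucky values of $\gamma_j$, and there are at most $D$ of them.
- If $\Phi$ is false, every accepted transcript contains a lucky challenge. Indeed $P_1\ne P_1^\star$, and the last $j$ with $P_j\ne P_j^\star$ is lucky by (9).

Choose $|\mathbb F|\ge mD/\delta$. Write a transcript in binary, in chronological order. Append the gate values of a circuit that tests acceptance, and pad with zeros to a length $n$ common to all $L$ formulas.

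A string $\sigma\in\{0,1\}^n$ obtained in this way from an accepted transcript is called *valid*. Validity is expressed by polynomially many *local constraints*, each involving at most three bits. Let $I_j$ be the block of positions holding $\gamma_j$, and let $l_j\ge2$ be its first position.

### 4.2 A code and its linear relaxation

Let $d\ge2$ be minimal with $d^d\ge n$. Let $\mathbb K$ be the field whose size $Q$ is the least power of four with $Q\ge d^2/\delta$. Then $Q^d$ is polynomial in $n$.

Choose a $d$-element set $\mathbb K_0\subset\mathbb K$ and distinct points $\omega_1,\dots,\omega_n\in\mathbb K_0^d$. Let $C_\sigma:\mathbb K^d\to\mathbb K$ be the polynomial of degree less than $d$ in each variable that equals $\sigma_l$ at $\omega_l$ and vanishes on the rest of $\mathbb K_0^d$. The map $\sigma\mapsto C_\sigma$ is linear over $\mathbb F_2$.

We use a local relaxation, as in linear programming decoding [10]. Let $\mathcal P$ be the cone of families $\mu=(\mu_\omega)_{\omega\in\mathbb K^d}$ of nonnegative measures on $\mathbb K$ with the following property. On each axis-parallel line, the $\mu_\omega$ are the marginals of a nonnegative measure on univariate polynomials of degree less than $d$.

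This cone has a polynomial-size linear description with auxiliary variables. All $\mu_\omega$ have the same mass, denoted by $|\mu|$. The point masses at $C_\sigma(\omega)$ define an element $\mu^\sigma\in\mathcal P$.

For a set $I$ of positions and $\alpha\in\{0,1\}^I$, let $\mathcal P(I,\alpha)$ be the subcone in which $\mu_{\omega_l}$ is concentrated at $\alpha_l$ for all $l\in I$. Put

$$\operatorname{agr}(\mu,\sigma)=Q^{-d}\sum_\omega\mu_\omega(C_\sigma(\omega)).$$

**Lemma 3.** *If $\mu\in\mathcal P(I,\alpha)$ and $\sigma|_I\ne\alpha$, then $\operatorname{agr}(\mu,\sigma)\le\delta|\mu|$.*

*Proof.* Let $W(\omega)=|\mu|-\mu_\omega(C_\sigma(\omega))$. On an axis-parallel line through $\omega$, the polynomials other than the restriction of $C_\sigma$ carry mass at least $W(\omega)$. Each of them differs from this restriction at more than $Q-d$ points. The mean of $W$ on the line is therefore at least $(1-d/Q)W(\omega)$.

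Apply this in the $d$ coordinate directions in turn. The mean of $W$ on $\mathbb K^d$ is then at least $(1-d/Q)^dW(\omega)\ge(1-\delta)W(\omega)$. Take $\omega=\omega_l$ with $\sigma_l\ne\alpha_l$, for which $W(\omega)=|\mu|$. ∎

### 4.3 The oscillator

The oscillator also passes through positions between codewords. The next lemma, an application of derandomized squaring [20], makes these positions harmless.

**Lemma 4.** *One can compute in polynomial time a multiset $\Gamma\subset\mathbb Z^n$, whose size is a perfect square, such that*

$$\Big|\frac1{|\Gamma|}\sum_{k\in\Gamma}e^{2\mathrm i\langle k,\theta\rangle}\Big|\le\delta\qquad\text{whenever}\quad\max_l\operatorname{dist}(\theta_l,\pi\mathbb Z)\ge\delta/n.$$

*Proof.* Call the left-hand side the bias, and denote it by $\beta$. Start with the $n$ coordinate vectors, padded with zero vectors to size $(n+1)^2$. For $N$ complex numbers $f_s$ of modulus one,

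$$1-\Big|\frac1N\sum_sf_s\Big|^2=\frac1{N^2}\sum_{s<t}|f_s-f_t|^2.$$

Hence initially $1-\beta^2\ge\delta^2/(n^2(n+1)^4)$.

Even powers of the Margulis–Gabber–Galil graphs [14, Sect. 8] give regular multigraphs on any square number of vertices, of constant square degree, whose nontrivial normalized eigenvalues have modulus at most $\delta/4$. Place such a graph on $\Gamma$, and replace $\Gamma$ by the sums $k+k'$ over directed edges. Splitting $f$ into its mean and the orthogonal part shows that the new bias is at most

$$F(\beta)=\beta^2+\tfrac\delta4(1-\beta^2).$$

The function $F$ is increasing and $F(\delta)\le\delta$. For $\beta\ge\delta$, we have $1-F(\beta)\ge(1+\delta/2)(1-\beta)$. Thus $O(\log n)$ repetitions suffice. Each multiplies the size by a constant and at most doubles the entries. ∎

The additive characters $\chi$ of $\mathbb K$ take values $\pm1$. By linearity, there are vectors $G_{\omega,\chi}\in\{0,1\}^n$ with $\chi(C_\sigma(\omega))=(-1)^{\langle G_{\omega,\chi},\sigma\rangle}$.

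The number $N_0=Q^{d+1}|\Gamma|$ of triples $(\omega,\chi,k)$ is a perfect square. Define $u(\theta)\in\mathbb C^{N_0}$ and $\hat\mu\in\mathbb R^{N_0}$ by

$$u(\theta)_{\omega,\chi,k}=N_0^{-1/2}e^{\mathrm i\langle G_{\omega,\chi}+2k,\theta\rangle},\qquad\hat\mu_{\omega,\chi,k}=N_0^{-1/2}\sum_{a\in\mathbb K}\mu_\omega(a)\chi(a).$$

Then $\|u(\theta)\|=1$, $\|\hat\mu\|\le|\mu|$ and $\hat\mu^\sigma=u(\pi\sigma)$. We say that $\theta$ *displays* $\sigma$ if, modulo $2\pi$, each $\theta_l$ is at distance less than $\delta/n$ from $\pi\sigma_l$.

**Lemma 5.** *Let $\mu\in\mathcal P$ with $|\mu|\le1$. If $\theta$ displays $\sigma$, then $|\langle\hat\mu,\operatorname{Re}u(\theta)\rangle|\le\operatorname{agr}(\mu,\sigma)+\delta$. If $\theta$ displays no string, then $|\langle\hat\mu,\operatorname{Re}u(\theta)\rangle|\le\delta$.*

*Proof.* The sum $\hat\mu^\top u(\theta)$ is the product of the average in Lemma 4 and an average over $(\omega,\chi)$. Both factors have modulus at most one, so Lemma 4 gives the second claim. The second factor is $n$-Lipschitz in $\theta$ for the maximum norm. By orthogonality of characters, it equals $\operatorname{agr}(\mu,\sigma)$ at $\theta=\pi\sigma$. This gives the first claim. ∎

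### 4.4 The correctors and the convex function

Fix one of the formulas. Let $\mathcal K$ be the polytope of all $\mu\in\mathcal P$ with $|\mu|\le1$, together with decompositions of the following two kinds:

- for each local constraint, on positions $I$, a decomposition of $\mu$ into elements of the cones $\mathcal P(I,\alpha)$, where $\alpha$ ranges over the satisfying assignments;
- for each round $j$, a decomposition $\mu=\sum_{\gamma\in\mathbb F}\mu^{j,\gamma}$ with $\mu^{j,\gamma}\in\mathcal P(I_j,\gamma)$.

Put $\beta_j(\gamma)=|\mu^{j,\gamma}|-|\mu|/|\mathbb F|$. For $o\in\mathbb R^{N_0}$ and correctors $r=(r_1,\dots,r_m)$ with $r_j\in\mathbb R^{\mathbb F}$, define

$$\Psi(o,r)=\max_{\mathcal K}\Big[\langle\hat\mu,o\rangle-\sum_j\langle\beta_j,r_j\rangle\Big].$$

Since $0\in\mathcal K$, we have $0\le\Psi\le\|o\|+\|r\|_1$. By linear programming duality, $\Psi$ has a polynomial-size representation (8).

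Each valid string $\sigma$ gives a point of $\mathcal K$, and hence a linear minorant:

$$\Psi(o,r)\ge\langle u(\pi\sigma),o\rangle-\sum_j\langle\beta_j^\sigma,r_j\rangle,\qquad\beta_j^\sigma(\gamma)=\mathbf 1_{\{\gamma=\gamma_j\}}-\frac1{|\mathbb F|}.\tag{10}$$

Here $\gamma_j$ is the $j$th challenge in $\sigma$. The centred terms play the part of the martingale penalties in the pathwise duality of [19].

**Lemma 6.** *If the formula is false, there are maps $\theta\mapsto\bar r_j(\theta)\in[0,1]^{\mathbb F}$ with the following properties. The map $\bar r_j$ depends only on the $\theta_l$ with $l<l_j$, and is $2$-Lipschitz for the maximum norms. For all $\theta$ and all $\varrho\in[0,1]$,*

$$\Psi(\varrho\operatorname{Re}u(\theta),\bar r(\theta))\le3\delta.$$

*Proof.* Round the angles $\theta_l$ with $l<l_j$ to the nearest multiples of $\pi$. This gives a partial transcript ending with $P_j$. Let $\bar r_j(\theta)$ be the indicator of its lucky challenges, multiplied by

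$$\min\Big\{1,\ 2-\frac4\pi\max_{l<l_j}\operatorname{dist}(\theta_l,\pi\mathbb Z)\Big\}.$$

This factor vanishes wherever the rounding is ambiguous, which proves the Lipschitz bound. Since $mD/|\mathbb F|\le\delta$, every point of $\mathcal K$ satisfies

$$-\sum_j\langle\beta_j,\bar r_j\rangle\le\delta-\sum_{j,\gamma}|\mu^{j,\gamma}|\,\bar r_j(\gamma).\tag{11}$$

If $\theta$ displays no string, Lemma 5 and (11) give the bound $2\delta$. If it displays an invalid string $\sigma$, apply Lemma 3 to the decomposition belonging to a violated constraint. This gives $\operatorname{agr}(\mu,\sigma)\le\delta$, and hence the bound $3\delta$.

Finally, suppose that $\theta$ displays a valid string $\sigma$. Some challenge $\gamma_j$ in $\sigma$ is lucky, so $\bar r_j(\gamma_j)=1$. Lemma 3 gives $\operatorname{agr}(\mu,\sigma)\le|\mu^{j,\gamma_j}|+\delta$. The term $|\mu^{j,\gamma_j}|$ is cancelled in (11), and the bound is again $3\delta$. ∎

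We now fix the parameters. Take $\tau>0$ such that $1/\tau$ is a polynomially bounded even integer and $2\pi\tau\|G_{\omega,\chi}+2k\|_1\le\delta$ for all triples. Put

$$\zeta=\frac{\delta^2\tau^n}4,\qquad T_0=\frac2{\delta\,\zeta^{1/\delta}\tau^n},\qquad\psi_\nu=2\arctan(\nu\delta)\quad(0\le\nu\le1/\delta).$$

The angles $\psi_\nu$ run from $0$ to $\pi/2$ in steps of at most $2\delta$, and their sines and cosines are rational.

Let $N_1$ be the total number of corrector coordinates for all $L$ formulas. Let $B$ be the least multiple of $1/\tau$ with $B\ge13N_1T_0/\delta^2$. All these numbers have polynomial bit length, and $T_0$ does not depend on $B$.

The primal variable of the reduced system is $x=(o,s,\hat r)$, with $o\in\mathbb R^{N_0}$ and $s\in\mathbb R^L$. Each formula has its own correctors, stored in the scaled form

$$\hat r_j=B^{1-2l_j}r_j.\tag{12}$$

Write $\Psi_i$ and $r^{(i)}$ for the function and the correctors of $\Phi_i$. Define

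$$\begin{aligned}\ell_{i\nu}(x)&=\sin\psi_\nu\,\big(\Psi_i(o,r^{(i)})-3\delta\big)-s_i\cos\psi_\nu,\\ \varphi(x)&=\sum_{i=1}^L\sum_{\nu=0}^{1/\delta-1}\zeta^\nu\max\{0,\ell_{i\nu}(x)\}+2B^{-2}\sum_{i=1}^L\|r^{(i)}\|_1.\end{aligned}\tag{13}$$

This function is finite and convex, and has a polynomial-size representation (8).

Let $\theta_l(t)=B^{4l}t$. For $y\in\mathbb R^{N_0}$, let $E$ act on $o$ as the diagonal matrix with entries $\sum_l(G_{\omega,\chi}+2k)_lB^{4l}$, and as zero on $(s,\hat r)$. In the absence of $\varphi$, the curve $o+\mathrm iy=u(\theta(t))$ would be a trajectory.

Let $z^0$ have $o=u(0)$ and all other components zero. Let $e_i$ be the coordinate vector of $s_i$.

### 4.5 The trajectory

*Proof of Proposition 2.* At the points $0,e_1,\dots,e_L$, the nonnegative function $\varphi$ vanishes and $o=y=0$. This proves (i).

For (ii), let $\Phi_i$ be the only true formula. We construct a reference path for Lemma 2. This path is used only in the analysis and need not be computed.

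*Step 1: honest times.* For a string $\sigma$, let

$$\mathcal T_\sigma=\{t\ge0:\ \theta_l(t)\in[\pi\sigma_l,\ \pi\sigma_l+2\pi\tau)+2\pi\mathbb Z\ \text{ for all }l\}.$$

These sets are disjoint, and $\|u(\theta(t))-u(\pi\sigma)\|\le\delta$ on $\mathcal T_\sigma$. Let $\mathcal T$ be their union over the honest transcripts of $\Phi_i$. For $t\in\mathcal T$, write $\sigma(t)$ for the corresponding string.

Recall that $\tau B$ is an integer and $1/\tau$ is even. On each period $2\pi B^{-4l}[k,k+1)$ of $\theta_l$, the conditions on the slower angles are therefore constant. The conditions on $\theta_l,\dots,\theta_n$ hold on exactly a fraction $\tau^{n-l+1}$ of this period. In particular, $\mathcal T$ has a period of length at most one and has density at least $\tau^n$.

Given the part of an honest transcript preceding $\gamma_j$, all values of $\gamma_j$ have equally many honest continuations. Thus $\mathbf 1_{\mathcal T}\beta_j^{\sigma(t)}$ has integral zero over each period of $\theta_{l_j}$. For any interval $\mathcal I$, it follows that

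$$\Big\|\int_{\mathcal I\cap\mathcal T}\beta_j^{\sigma(t)}\,dt\Big\|_\infty\le4\pi B^{-4l_j}.\tag{14}$$

*Step 2: the reference path.* Let $\psi(0)=0$. During *stage $\nu$*, in which $\psi_\nu\le\psi<\psi_{\nu+1}$, let

$$\psi'=\zeta^\nu\mathbf 1_{\mathcal T}.$$

Stage $\nu$ lasts at most $2/(\zeta^\nu\tau^n)$. Hence $\psi$ reaches $\pi/2$ at a time $T\le T_0$. On $[0,T]$, set

$$o+\mathrm iy=\cos\psi\;u(\theta(t)),\qquad s_i=\sin\psi,\qquad s_{i'}=0\quad(i'\ne i).$$

For the false formulas, use the correctors $\bar r(\theta(t))$ of Lemma 6. For $\Phi_i$, start the correctors at zero and, during stage $\nu$, let

$$r_j'=B^{4l_j-2}\,\psi'\sin\psi_\nu\;\beta_j^{\sigma(t)}.\tag{15}$$

Applying (14) to each stage gives $\|r_j^{(i)}\|_\infty\le4\pi/(\delta B^2)$. By the choice of $B$, we have $\|r^{(i)}\|_1\le\delta$. Thus all corrector entries have modulus at most one, and (12) gives $\|\hat r\|\le\delta/2$.

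*Step 3: approximate subgradients.* We choose an approximate subgradient of each term of (13) during stage $\nu$. Since $\Psi_i\le\cos\psi+\delta$, we have

$$\ell_{i\nu'}\le\sin(\psi_{\nu'}-\psi)\qquad\text{for all }\nu'.\tag{16}$$

(a) The hinge terms of the false formulas vanish by Lemma 6. Those of $\Phi_i$ with $\nu'\le\nu$ vanish by (16). For all these terms choose the exact subgradient zero, except in case (b).

(b) For the term $(i,\nu)$ at a time $t\in\mathcal T$, substitute (10) into $\zeta^\nu\ell_{i\nu}$ and take the slope of the resulting affine minorant. On the reference path, the value of this minorant is at least

$$\zeta^\nu\big[\sin\psi_\nu(\cos\psi-5\delta)-\cos\psi_\nu\sin\psi\big]\ge-7\delta\zeta^\nu.$$

The error is at most $7\delta\psi'$, and its integral is at most $11\delta$.

(c) For the terms $(i,\nu')$ with $\nu'>\nu$, choose zero. Their total error is at most $2\zeta^{\nu+1}$. Its integral over all stages is at most $4\zeta/(\delta\tau^n)=\delta$.

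(d) In the stored variables, each $\ell^1$ term is $2B^{2l_j-3}\|\hat r_j\|_1$. For a false formula, Lemma 6 gives

$$\|\hat r_j'\|_\infty\le B^{1-2l_j}\cdot2B^{4(l_j-1)}=2B^{2l_j-3}.$$

Thus $-\hat r_j'$ is the slope of a linear minorant of this term, and we choose it. For the true formula choose zero. The total error is at most $4B^{-2}N_1$, and its integral is at most $\delta$.

Add these choices to $(E^\top y,-Ex)$. We obtain $v(t)\in\mathcal B^{\eta(t)}z(t)$ with $\int_0^T\eta\,dt\le13\delta$.

*Step 4: the defect.* The corrector components of $z'+v$ vanish. For the false formulas this follows from (d), and for the true formula from (12), (15) and (b). The skew part of $v$ cancels the rotation of $u(\theta(t))$.

Only the components $(o+\mathrm iy,\ s_i)$ remain. They vanish outside $\mathcal T$, and on $\mathcal T$ they equal

$$\psi'\,\big(\sin\psi_\nu\;u(\pi\sigma(t))-\sin\psi\;u(\theta(t)),\ \ \cos\psi-\cos\psi_\nu\big).$$

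This vector has norm at most $3\delta\psi'$, so $\int_0^T\|z'+v\|\,dt\le5\delta$.

Finally, both $\|z(0)-z^0\|$ and $\|z(T)-e_i\|$ are at most $\delta/2$. Lemma 2 yields

$$\|Z(T)-e_i\|\le6\delta+\sqrt{26\delta}\le6\sqrt\delta.\qquad∎$$

**Remark 2.** By (12), the corrector $r_j$ has weight $B^{2-4l_j}$ in the metric. Up to a constant, this is the geometric mean of the periods of $\theta_{l_j-1}$ and $\theta_{l_j}$. The same variable therefore behaves as a redundant variable on the slower time scale and as a frozen one on the faster scale. Turning a vector through many small angles with little loss of norm is a device familiar from [15].

## 5 The complexity of the limit

### 5.1 The lower bound

*Proof of hardness in Theorem 1(ii).* Choose $\varepsilon\le1-\rho$ with $1/\varepsilon$ a positive integer, and put $\delta=(\varepsilon/48)^2$. Suppose that an oracle for $\mathrm{LIMIT}(\rho)$ is available.

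*Step 1: a short list of formulas.* Let exactly one of $\Phi_1,\dots,\Phi_L$ be true, say $\Phi_i$. Apply Proposition 2, and then Proposition 1 with $H=\lceil\max\{T_0,20/\varepsilon\}\rceil$.

Since $0\in\operatorname{zer}\mathcal B$, the resulting program is solvable and $R\le1+2/H$. There is also a zero of $\mathcal A$ within $1/H$ of $Je_i$. Fejér monotonicity with respect to this zero, applied from the iterate in Proposition 1(iii), gives

$$\|c^\infty-Je_i\|_{\mathcal S}\le12\sqrt\delta+3/H.$$

The answer $\hat c$ of the oracle therefore satisfies

$$\|\hat c-Je_i\|_{\mathcal S}\le1-\varepsilon+12\sqrt\delta+5/H\le1-\varepsilon/2.$$

Suppose that $K$ of the points $Je_1,\dots,Je_L$ lie within $1-\varepsilon/2$ of $\hat c$. The sum of their squared pairwise distances is at most $K$ times the sum of their squared distances to $\hat c$. By Proposition 1(i),

$$K(K-1)(1-1/H)^2\le K^2(1-\varepsilon/2)^2.$$

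Hence $1/K\ge3\varepsilon/4-2/H\ge\varepsilon/2$. One oracle call thus produces a list of at most $2/\varepsilon$ formulas that contains the true one.

*Step 2: a short list of strings.* Consider a string of polynomial length that is computable in polynomial space. Whether it has a given prefix can be expressed by a QBF.

Maintain at most $2/\varepsilon$ distinct candidate prefixes, one of which is correct. Extend each by one bit in both ways, and shorten the list using Step 1. This produces, in polynomial time, at most $2/\varepsilon$ candidates that include the whole string.

*Step 3: deciding a QBF.* We use an argument in the style of Cai and Hemachandra [6]. Given $\Phi$, take the protocol of Sect. 4.1 over a field with more than $(2/\varepsilon)^2D$ elements.

For $j=1,\dots,m$, use Step 2 to list candidates for $P_j^\star$. Then choose $\gamma_j$ so that these candidates take pairwise distinct values at $\gamma_j$. The size of the field guarantees that this is possible.

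By (9), we can compute $P_m^\star(\gamma_m)$, which identifies $P_m^\star$ in its list. From $P_m^\star$ we compute $P_{m-1}^\star(\gamma_{m-1})$, which identifies $P_{m-1}^\star$. Continuing backwards gives $P_1^\star$, and hence the truth value $U_0(P_1^\star)$. ∎

### 5.2 The upper bounds

*Proof of the remaining claims of Theorem 1.* The projection $c^\dagger$ onto (5) solves a convex quadratic program, and is computable in polynomial time [16]. Together with (2), this proves (i). It also shows that either $R=0$, in which case $c^\infty=c^0$, or $1/\Lambda\le R\le\Lambda$.

For the space bound, sum (7) with a fixed zero as the second input. For every $K\ge1$, some $k<K$ satisfies $\|\tilde c^k-c^k\|\le\Lambda/\sqrt K$. By (6), the set $\mathcal A\tilde c^k$ then contains a vector of norm at most $\Lambda/\sqrt K$.

Recall that $p\in\partial g(a)$ means $a-b\in\mathcal C$, $p\in\mathcal C^\circ$ and $\langle p,a-b\rangle=0$. Since $\|\tilde c^k\|\le\Lambda$, the point $\tilde c^k$ violates the linear system (5) by at most $\Lambda/\sqrt K$.

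Hoffman's bound [13] states that the distance to a nonempty polyhedron is at most a constant times this violation. For rational data the constant is at most $\Lambda$ [21, Chap. 10]. Fejér monotonicity now gives

$$\|c^K-c^\infty\|_{\mathcal S}\le2\operatorname{dist}_{\mathcal S}(c^k,\operatorname{zer}\mathcal A)\le\Lambda/\sqrt K.$$

It therefore suffices to perform $K=2^{\mathrm{poly}}$ iterations. Each can be computed in polynomial space by enumerating active sets. Round every iterate with error at most $\rho R/(2K)$. By nonexpansiveness these errors only add, so polynomially many bits suffice. ∎

### 5.3 Comparison with proximal minimization

We now allow the function (8) to take the value $+\infty$.

**Theorem 2.** *Let $\varphi$ be a proper function of the form (8) that has a minimizer, and let $\mathcal S\succ0$. Consider*

$$c^{k+1}=\arg\min_c\ \varphi(c)+\tfrac12\|c-c^k\|_{\mathcal S}^2,$$

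*and put $R_\varphi=\operatorname{dist}_{\mathcal S}(c^0,\arg\min\varphi)$. The limit can be computed within $\varepsilon R_\varphi$ in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Take all norms, subgradients and proximity operators in the metric $\mathcal S$, and assume $\min\varphi=0$. We compare the iteration with one that uses growing steps, in the spirit of the a posteriori estimates of [18]. Put $t_0=0$, $y_0=c^0$ and

$$\tau_j=1+\lfloor\varepsilon^2t_{j-1}\rfloor,\qquad t_j=t_{j-1}+\tau_j,\qquad y_j=\operatorname{prox}_{\tau_j\varphi}(y_{j-1}).$$

The values $\varphi_j=\varphi(y_j)$ are nonincreasing. For a minimizer $c^\star$, we have $2\tau_j\varphi_j\le\|y_{j-1}-c^\star\|^2-\|y_j-c^\star\|^2$. Hence $2\sum_j\tau_j\varphi_j\le R_\varphi^2$.

Define $w^k$ by linear interpolation, with $w^{t_j}=y_j$. For $t_{j-1}<k\le t_j$, the vector $w^{k-1}-w^k$ belongs to $\partial\varphi(y_j)$. It therefore belongs to $\partial_{\eta_k}\varphi(w^k)$, where $\eta_k=0$ for $k=t_j$ and $\eta_k=\varphi_{j-1}-\varphi_j$ otherwise. Here we used that $\varphi(w^k)\le\varphi_{j-1}$ and that $w^k-y_j$ is a nonnegative multiple of this vector.

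Since $c^{k-1}-c^k\in\partial\varphi(c^k)$, it follows that

$$\|c^k-w^k\|^2\le\|c^{k-1}-w^{k-1}\|^2+2\eta_k.$$

Summing over $k$ and then summing by parts, we obtain

$$\|c^{t_N}-y_N\|^2\le2\varepsilon^2\sum_{j=2}^Nt_{j-1}(\varphi_{j-1}-\varphi_j)\le2\varepsilon^2\sum_j\tau_j\varphi_j\le\varepsilon^2R_\varphi^2.$$

For the original iteration, $\varphi(c^k)\le R_\varphi^2/(2k)$. Hoffman's bound and Fejér monotonicity give $\|c^k-c^\infty\|\le\Lambda R_\varphi/k$.

As $t_N\ge(1+\varepsilon^2)^{N-1}$, we reach error $2\varepsilon R_\varphi$ after $N=O(\varepsilon^{-2}\log(\Lambda/\varepsilon))$ steps. Each step is a convex quadratic program. Rounding each result within $\varepsilon R_\varphi/N$ keeps the bit lengths polynomial and adds at most $\varepsilon R_\varphi$. Finally, replace $\varepsilon$ by $\varepsilon/3$. ∎

**Corollary 1.** *Fix a regular scheme and $\rho\in(0,1)$. Unless P = PSPACE, no polynomial-time procedure assigns to each instance a function (8) whose proximal minimization from $c^0$, in the metric $\mathcal S$, converges to a point within $\rho R$ of the limit of the scheme.*

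*Proof.* Since $\|c^0-c^\infty\|_{\mathcal S}\le2R$, such a function satisfies $R_\varphi\le3R$. Theorem 2 with a fixed $\varepsilon\le(1-\rho)/6$ would then solve $\mathrm{LIMIT}((1+\rho)/2)$ in polynomial time. ∎

## 6 Concluding remarks

The proximal point framework shows that splitting schemes drive a Bregman distance to zero, and it confines their limit to the ball (2). Theorem 1 shows that no smaller multiple of $R$ can be guaranteed efficiently, unless P = PSPACE. Theorem 2 shows that the skew-symmetric part of the operator is essential to this hardness.

The hard programs are exponentially ill-conditioned. Some such feature is unavoidable, since a rapidly convergent scheme can simply be run. The small norm of $A$ in Proposition 1 is immaterial for the schemes of Remark 1. They respect direct sums, so one independent variable with one equation raises $\|A\|$ to any admissible rational value without affecting the other iterates.

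The results concern fixed parameters and no restarts. We leave open whether the same threshold holds for adaptive or restarted schemes, and for constraint matrices with bounded integer entries.
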